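# Polars of Higher-Order Tangent Sets and Optimality Conditions for Subanalytic Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a closed subanalytic subset of a Euclidean space, the limiting normal cone of Mordukhovich is shown to be the union of the polars of the nonempty higher-order tangent sets. Along any admissible sequence of directions, all but boundedly many of these tangent sets are translated cones. For semialgebraic sets in $\mathbb R^n$ described by polynomials of degree at most $d$, orders up to $d^{O(n^2)}$ recover the normal cone, and the exponent is optimal up to a constant factor. A map with closed subanalytic graph is therefore metrically regular around a point if and only if each of its nonempty higher-order derivatives there is surjective. For finite-dimensional set-valued optimization problems with closed hypograph, Fritz John conditions of every order are obtained without convexity. If the hypograph is subanalytic, they characterize local weak maximality over a fixed set. Their strict form then characterizes growth of any rational order greater than one, also under set-valued constraints and with no constraint qualification.

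**Keywords:** Higher-order tangent set, limiting normal cone, subanalytic set, metric regularity, Fritz John condition.

## 1 Introduction

Multiplier rules for optimization problems with set-valued data have been developed along two lines. The first approximates the graph of the data by tangent sets and then applies a separation theorem. The second works with normal cones and coderivatives.

On the first line, Corley derived first-order Fritz John conditions for set-valued maps in Ref. 3. Conditions of arbitrary order for abstract programs had been given by Hoffmann and Kornstaedt in Ref. 4. In Ref. 1, Li, Teo and Yang applied the $m^{th}$-order tangent sets of Aubin and Frankowska (Ref. 2) to set-valued optimization. They pointed out the main obstacle, which is that these sets need be neither cones nor convex, and they proved their Fritz John conditions for cone-concave maps. Other higher-order approximations are studied in Refs. 5-7.

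The second line rests on the limiting normal cone (Refs. 8-9). It gives first-order rules for nonconvex set-valued problems, such as the Fermat rule of Zheng and Ng in Ref. 10. Since this cone is often nonconvex, it cannot in general be the polar of any one tangent set. In Ref. 11, Gfrerer developed optimality conditions with its directional version. In Ref. 12, Gfrerer, Ye and Zhou showed that normals to a second-order tangent set are directional limiting normals, and obtained second-order necessary conditions for nonconvex set constraints. Their paper is the closest predecessor of the present one.

We show that, for subanalytic data in finite dimensions, the two lines give the same multipliers once tangent sets of all orders are admitted. The central result is the formula
$$N_K(x)=\bigcup\big\{\,T_K^{(m)}(x,v_1,\dots,v_{m-1})^\circ \ \big|\ T_K^{(m)}(x,v_1,\dots,v_{m-1})\ne\emptyset\,\big\}$$
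for a closed subanalytic set $K$ (Theorem 3.3). It is accompanied by the following results.

(a) Along any admissible sequence of directions, only boundedly many tangent sets of such a set fail to be translated cones (Theorem 3.1). The points at which all tangent sets are convex are characterized (Theorem 3.2).

(b) Locally, one finite order suffices in the formula. For semialgebraic sets of degree at most $d$ in $\mathbb R^n$, with $d\ge2$ and $n\ge6$, the highest order needed in the worst case lies between $d^{\lfloor (n-4)^2/4\rfloor}$ and $d^{O(n^2)}$ (Theorems 3.4 and 4.2).

(c) For maps with closed subanalytic graph, metric regularity is equivalent to surjectivity of the nonempty higher-order derivatives at the reference point, and strong regularity to their bijectivity (Theorem 4.1). The classical primal criteria use uniform bounds on derivatives at neighboring points (Ref. 13) or strict derivatives (Ref. 14).

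(d) A Fritz John rule of every order holds for all problems with closed hypograph. For subanalytic hypographs, each multiplier satisfies the inequality of Ref. 1 on an entire derivative, after the directions have been prolonged. The rule then has converses, for which the precise assumptions are given in Sections 5 and 6.

Several ideas are borrowed. Testing optimality along arcs is standard in semialgebraic optimization; see Ref. 15 and, for second-order tangent sets, Ref. 16. Our sufficiency proofs are short arguments of this kind. Theorem 3.1 is a counterpart, for sets with inequalities and for arbitrary arcs, of the stabilization of truncated arc spaces away from the singular locus (Ref. 17); related structure over valued fields is described in Ref. 18. Its proof counts nonconical scales, as Cheeger and Naber do in Ref. 19. Chains of powers, which appear in our lower bounds, are a familiar source of large Łojasiewicz exponents (Ref. 20).

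Section 2 states the problems and collects tools. Section 3 treats tangent sets and their polars, and Section 4 treats derivatives. Sections 5 and 6 give optimality conditions for a fixed constraint set and for a set-valued constraint, respectively.

## 2 Set-Valued Optimization Problems and Preliminaries

The spaces $X,Y,Z$ are finite-dimensional and Euclidean, and $B$ is the closed unit ball. The sets $S\subset Y$ and $D\subset Z$ are closed convex cones with nonempty interiors. We write
$$T^\circ=\{\xi\mid\langle\xi,w\rangle\le0\ \ \forall w\in T\},\qquad S^+=-S^\circ .$$
The range of a set-valued map is denoted by $\operatorname{Rge}$. A map is called nonempty if its graph is nonempty.

For $A,E\subset X$, $F:X\to2^Y$ and $G:X\to2^Z$, we study the two problems of Ref. 1:
$$\max_{x\in A}F(x),\tag{1}$$
$$\max_{x\in E}F(x)\quad\text{s.t.}\quad G(x)\cap D\ne\emptyset.\tag{2}$$

**Definition 2.1.** A feasible point $x_0$ is a local weak maximal solution at $y_0\in F(x_0)$ if $F(x)\cap(y_0+\operatorname{int}S)=\emptyset$ for all feasible $x$ in a neighborhood of $x_0$.

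Semialgebraic sets and bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets. We call the sets and functions of this structure *definable*. The following facts can be found in Refs. 21-22.

**(P1)** First-order formulas in definable data define definable sets, and definable set-valued maps have definable selections. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of continuous functions on an interval, the number of intervals of monotonicity is bounded.

**(P2)** A definable function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic to $ch^r$ as $h\to0^+$, with $c\ne0$ and $r$ rational.

**(P3)** (Curve selection.) If $\Omega$ is subanalytic and $a\in\operatorname{cl}\Omega$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=a$ and $\gamma(h)\in\Omega$ for small $h>0$.

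**(P4)** (Uniformization.) A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.

**(P5)** (Łojasiewicz inequality.) If $f,g$ are continuous definable functions on a compact set and $g^{-1}(0)\subset f^{-1}(0)$, then $c|f|^\alpha\le|g|$ for some $c>0$ and some integer $\alpha\ge2$.

A semialgebraic set has *degree at most* $d$ if it is a Boolean combination of any finite number of polynomial inequalities of degree at most $d$. We always take $d\ge2$. The letter $C$ in an exponent denotes an absolute constant, which may vary.

**(P6)** (Ref. 23, Chapter 14.) Eliminating one block of $n$ quantified variables from a formula with polynomials of degree at most $d$ gives a set of degree at most $d^{Cn}$.

**(P7)** (Ref. 24.) If $\Omega\subset\mathbb R^n$ has degree at most $d$ and $a\in\operatorname{cl}\Omega$, some semialgebraic path starts at $a$, enters $\Omega$ immediately, and has a Zariski closure of degree at most $d^{Cn}$.

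We write $\operatorname{ord}$ for the order of vanishing at $h=0$.

**Lemma 2.1.** In the situation of (P7), let $\ell$ be an affine function which is positive on $\Omega$ and vanishes at $a$. Then the curve in (P3) can be chosen with $\operatorname{ord}(\ell\circ\gamma)\le d^{Cn}$.

*Proof.* Near $a$, the path in (P7) is a half-branch of an irreducible algebraic curve of degree at most $d^{Cn}$, which is not contained in $\{\ell=0\}$. Let $\gamma$ be its primitive Puiseux parametrization. Then $\operatorname{ord}(\ell\circ\gamma)$ is the intersection multiplicity of the branch with this hyperplane, and Bézout's theorem applies. $\square$

## 3 Higher-Order Tangent Sets

In this section, $K\subset\mathbb R^n$ is closed and $x\in K$. A *string* of length $k\ge0$ is a list $\mathbf v=(v_1,\dots,v_k)$ of vectors, any of which may be zero. We put $\mathbf v(h)=hv_1+\dots+h^kv_k$.

**Definition 3.1** (Ref. 2). For a string $\mathbf v$ of length $m-1$, let
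$$K_h=\frac{K-x-\mathbf v(h)}{h^m}.$$
The $m^{th}$-order contingent set is $T^{(m)}_K(x,\mathbf v)=\limsup_{h\to0^+}K_h$. The $m^{th}$-order adjacent set is $T^{\flat(m)}_K(x,\mathbf v)=\liminf_{h\to0^+}K_h$.

These sets are closed and depend only on the part of $K$ near $x$. When $K$ is subanalytic and $x$ ranges over a bounded set, we may therefore intersect $K$ with a large closed ball and assume that it is compact and definable.

**Proposition 3.1.** If $K$ is subanalytic, then
$$\lim_{h\to0^+}\operatorname{dist}(w,K_h)=\operatorname{dist}\big(w,T_K^{(m)}(x,\mathbf v)\big)\quad\text{for all }w.$$
In particular, the contingent and adjacent sets coincide.

*Proof.* The limit exists in $[0,+\infty]$ by (P2). Since balls are compact, the lower limit of the distances equals the distance to the upper limit of the sets. $\square$

We call $(v_1,\dots,v_M)$ *admissible* at $x$ if $v_m\in T_K^{(m)}(x,v_1,\dots,v_{m-1})$ for all $m\le M$, and similarly for infinite sequences. In that case, we set
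$$L_m=T_K^{(m)}(x,v_1,\dots,v_{m-1})-v_m .$$

**Theorem 3.1.** Let $K$ be subanalytic and let $U$ be bounded. There is an integer $N$ such that, for every $x\in K\cap U$ and every admissible string $(v_1,\dots,v_M)$ at $x$, the statement
$$L_m\text{ is a cone and }L_m=L_{m+1}\tag{3}$$
fails for at most $N$ orders $m<M$. In particular, along an infinite admissible sequence there is a closed cone $L$ with $T_K^{(m)}(x,v_1,\dots,v_{m-1})=v_m+L$ for all large $m$.

*Proof.* Assume that $K$ is compact. For $c\in K$, $s>0$ and $w\in B$, define
$$g(c,s,w)=\frac{\operatorname{dist}(c+sw,K)}{s},$$
$$\theta(c,s)=\max\{|g(c,s',w)-g(c,s,w)| : w\in B,\ s\le s'\le2s\}.$$
Both functions are definable. The function $g$ is continuous, takes values in $[0,1]$, and is $1$-Lipschitz in $w$. By (P1), there are integers $N_1,N_2$ with the following properties. Every function $g(c,\cdot,w)$ has total variation at most $N_1$, and every set $\{s\mid\theta(c,s)\ge\varepsilon\}$ has at most $N_2$ components. Note that $N_2$ depends on neither $c$ nor $\varepsilon$. We prove the theorem with $N=2N_2$.

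*Step 1. Long ranges of scales contain a scale with small $\theta$.* Fix $\varepsilon>0$ and an $\varepsilon/4$-net $w_1,\dots,w_p$ of $B$. If $\theta(c,s)\ge\varepsilon$, some $g(c,\cdot,w_i)$ has variation at least $\varepsilon/2$ on $[s,2s]$. Hence $\theta(c,2^j)\ge\varepsilon$ for at most $2pN_1/\varepsilon$ integers $j$. Thus there is $R(\varepsilon)$, independent of $c$, such that every interval $[s_1,s_2]$ with $s_2/s_1\ge R(\varepsilon)$ contains a point $s$ with $\theta(c,s)<\varepsilon$.

*Step 2. A failure of (3) produces a scale with large $\theta$.* Let $c(h)$ be a definable choice of a nearest point of $K$ to $x+\sum_{i\le M}h^iv_i$. By admissibility and Proposition 3.1, the two points differ by $o(h^M)$. Proposition 3.1 then gives
$$\lim_{h\to0^+}g(c(h),\tau h^m,w)=\frac{\operatorname{dist}(\tau w,L_m)}{\tau}=:\varphi_m(\tau,w)$$
for $m\le M$, $\tau>0$ and $w\in B$.

If $\varphi_m(\tau,w)=\varphi_{m+1}(\tau',w)$ for all $\tau,\tau',w$, comparison of the zero sets gives (3). So, if (3) fails, we can fix $\tau,\tau',w$ for which these two numbers differ. For each $a$ strictly between them and all small $h$, let $s_a(h)$ be the least $s\in[\tau'h^{m+1},\tau h^m]$ with $g(c(h),s,w)=a$.

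By (P2), $s_a(h)$ is asymptotic to a positive multiple of a rational power of $h$. There are uncountably many values $a$, so two values $a\ne a'$ give the same power. Hence $2^{-J}\le s_a(h)/s_{a'}(h)\le2^J$ for some integer $J\ge1$ and all small $h$. Divide the interval between these two scales into $J$ pieces, each with endpoint ratio at most $2$. On one piece, $g(c(h),\cdot,w)$ changes by at least $\varepsilon_m=|a-a'|/J$. Therefore, for all small $h$,
$$\theta(c(h),s)\ge\varepsilon_m\quad\text{for some }s\in I_m(h):=[h^{m+4/3},h^{m-1/3}].\tag{4}$$

*Step 3. Counting.* Suppose that (3) fails more than $2N_2$ times. Choose $N_2+1$ such orders with pairwise differences at least $2$, and let $\varepsilon$ be the least of their numbers $\varepsilon_m$. The corresponding intervals $I_m(h)$ are separated by gaps with endpoint ratio at least $h^{-1/3}$. For small $h$, Step 1 gives a point with $\theta(c(h),s)<\varepsilon$ in each gap. By (4), the set $\{s\mid\theta(c(h),s)\ge\varepsilon\}$ then has more than $N_2$ components, a contradiction. $\square$

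**Example 3.1.** Let $J$ be a finite set of integers greater than $1$, and let
$$K=\Big\{(a,b)\in\mathbb R^2 \Bigm| b\prod_{j\in J}(b-a^j)=0\Big\}.$$
Take $x=0$, $v_1=(1,0)$ and $v_i=0$ for $i>1$. The $m^{th}$-order tangent set is $\mathbb R\times\{0,1\}$ for $m\in J$, and $\mathbb R\times\{0\}$ otherwise. So $N$ must depend on $K$.

We turn to convexity. Call $K$ *asymptotically convex* at $x$ if
$$\operatorname{dist}\big(\tfrac12(y+z),K\big)=o(|y-z|)\quad\text{as }y,z\to x\text{ in }K.$$
Closed convex sets and their images under $C^1$ diffeomorphisms have this property.

**Theorem 3.2.** Let $K$ be subanalytic. All higher-order tangent sets of $K$ at $x$ are convex if and only if $K$ is asymptotically convex at $x$.

*Proof.* Let $K$ be asymptotically convex at $x$, and let $w,w'\in T=T_K^{(m)}(x,\mathbf v)$. By Proposition 3.1, for all small $h$ the set $K$ contains points $x+\mathbf v(h)+h^m(w+o(1))$ and $x+\mathbf v(h)+h^m(w'+o(1))$. Their midpoint is within $o(h^m)$ of $K$. Thus $(w+w')/2\in T$, and the closed set $T$ is convex.

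If $K$ is not asymptotically convex at $x$, (P3) gives $\varepsilon>0$ and analytic curves $y(h)\ne z(h)$ in $K$, starting at $x$, whose midpoint has distance at least $\varepsilon|y(h)-z(h)|$ from $K$. Let $m=\operatorname{ord}(y-z)$, and let $\mathbf v$ consist of their common Taylor coefficients of orders $1,\dots,m-1$. The $m^{th}$ coefficients $y_m\ne z_m$ lie in $T_K^{(m)}(x,\mathbf v)$. By Proposition 3.1, their midpoint has distance at least $\varepsilon|y_m-z_m|$ from this set. $\square$

Recall that $\zeta$ is a *proximal normal* to $K$ at $y\in K$ if, for some $\rho>0$,
$$2\rho\langle\zeta,y'-y\rangle\le|y'-y|^2\quad\text{for all }y'\in K.\tag{5}$$
The inequality persists when $\rho$ is decreased.

**Definition 3.2.** Let $\mathbf v$ have length $k$. The set $N_K(x,\mathbf v)$ consists of all limits of proximal normals to $K$ at points $x+\mathbf v(h_j)+o(h_j^k)$ of $K$, where $h_j\to0^+$.

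This set is closed by a diagonal argument, and it is stable under multiplication by nonnegative scalars. For $k=0$, it is the limiting normal cone $N_K(x)$. For $k=1$, it is the directional limiting normal cone of Refs. 11-12.

**Definition 3.3.** Let $\mathbf v$ have length $k$. A string $\mathbf v'$ is a *prolongation* of $\mathbf v$ if, for some integer $r\ge1$, its length is at least $rk$ and
$$\mathbf v'(h)=\mathbf v(h^r)+o(h^{rk}).$$

Every string prolongs itself and the empty string. The next proposition needs no subanalyticity; for $m=2$, compare Ref. 12.

**Proposition 3.2.** Let $\mathbf v'$ be a prolongation of $\mathbf v$ of length $m-1$, and suppose that $T=T_K^{(m)}(x,\mathbf v')$ is nonempty. Then $N_K(x,\mathbf v)$ contains all proximal normals to $T$, and it contains $T^\circ$.

*Proof.* Let $\zeta$ be a proximal normal to $T$ at $p$. For a small $\rho>0$, the point $p$ is the unique nearest point of $T$ to $a=p+\rho\zeta$. Form $K_h$ with $\mathbf v'$, and choose $h_j\to0^+$ with $\operatorname{dist}(p,K_{h_j})\to0$. Let $p_j$ be a nearest point of $K_{h_j}$ to $a$. Then $\limsup|a-p_j|\le|a-p|$, and all cluster points of $(p_j)$ lie in $T$. Hence $p_j\to p$.

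The vectors $(a-p_j)/\rho$ tend to $\zeta$. They are proximal normals to $K$ at the points
$$x+\mathbf v'(h_j)+h_j^mp_j=x+\mathbf v(h_j^r)+o(h_j^{rk}).$$
So $\zeta\in N_K(x,\mathbf v)$.

Now let $\xi\in T^\circ$. Fix $p\in T$, and let $p_\tau$ be a nearest point of $T$ to $\tau\xi$, where $\tau>0$. From $|\tau\xi-p_\tau|\le|\tau\xi-p|$ we get
$$|p_\tau|^2\le|p|^2+2\tau\langle\xi,p_\tau-p\rangle\le|p|^2-2\tau\langle\xi,p\rangle.$$
Thus the proximal normals $\xi-p_\tau/\tau$ to $T$ tend to $\xi$ as $\tau\to\infty$. $\square$

**Theorem 3.3.** Let $K$ be subanalytic. For every string $\mathbf v$,
$$N_K(x,\mathbf v)=\bigcup T_K^{(m)}(x,\mathbf v')^\circ,\tag{6}$$
where the union runs over all $m$ and all prolongations $\mathbf v'$ of $\mathbf v$ of length $m-1$ whose tangent set is nonempty. The union is unchanged if only tangent sets that are cones are used.

*Proof.* One inclusion is Proposition 3.2. For the other, let $\xi\in N_K(x,\mathbf v)$, let $k$ be the length of $\mathbf v$, and assume that $K$ is compact. Consider the definable set of all $(t,b,\zeta,\rho)$ such that $t>0$, $\rho>0$, the point $y=x+\mathbf v(t)+t^kb$ lies in $K$, and (5) holds. Its closure contains $(0,0,\xi,0)$.

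By (P3), an analytic curve $(t(h),b(h),\zeta(h),\rho(h))$ enters this set from that point. After an analytic change of parameter, $t(h)$ is a power of $h$. Next replace $h$ by $h^2$. Then $t(h)=h^r$ for some $r$, and all components are even functions of $h$. In particular,
$$y(h)=x+\mathbf v(h^r)+h^{rk}b(h)$$
is even.

Take any odd $m>\max\{rk,\operatorname{ord}\rho\}$, and let $\mathbf v'$ consist of the Taylor coefficients of $y$ of orders $1,\dots,m-1$. It is a prolongation of $\mathbf v$, because $b(0)=0$. The $m^{th}$ coefficient of $y$ is zero, so
$$T:=T_K^{(m)}(x,\mathbf v')=\limsup_{h\to0^+}\frac{K-y(h)}{h^m}\ni0 .$$
Let $w\in T$, with $y(h_j)+h_j^mw_j\in K$ and $w_j\to w$. By (5),
$$\langle\zeta(h_j),w_j\rangle\le\frac{h_j^m}{2\rho(h_j)}|w_j|^2\longrightarrow0 .$$
Hence $\xi\in T^\circ$. Finally, the Taylor coefficients of $y$ form an admissible sequence. By Theorem 3.1, $T$ is a cone if the odd number $m$ is large. $\square$

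**Corollary 3.1.** If $K$ is subanalytic, its Clarke tangent cone at $x$ is the intersection of those nonempty higher-order tangent sets at $x$ that are cones.

*Proof.* By Theorem 3.3, the intersection lies in $N_K(x)^\circ$, which is the Clarke cone (Ref. 9, Theorem 6.28). Conversely, let $u$ be a Clarke tangent vector and let $0\in T_K^{(m)}(x,\mathbf v)$. There are points $x_j=x+\mathbf v(h_j)+o(h_j^m)$ in $K$, and there are $u_j\to u$ with $x_j+h_j^mu_j\in K$. So $u\in T_K^{(m)}(x,\mathbf v)$. $\square$

**Theorem 3.4.**

(i) Let $K$ be subanalytic and let $U$ be bounded. There is one order $m$ such that, for every $x\in K\cap U$, the cone $N_K(x)$ is the union of the polars of the nonempty $m^{th}$-order tangent sets at $x$.

(ii) Let $K\subset\mathbb R^n$ be semialgebraic of degree at most $d$. For every $x\in K$, the cone $N_K(x)$ is the union of the polars of the nonempty tangent sets at $x$ of orders at most $d^{Cn^2}$.

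*Proof.* Assume that $K$ is compact; intersecting with a ball preserves the degree bound. Let $\Omega$ be the compact definable set of all $(y,\zeta,\rho)\in K\times B\times[0,1]$ satisfying (5), and put $\Omega_+=\Omega\cap\{\rho>0\}$.

It suffices to treat $\xi\in N_K(x)$ with $|\xi|<1$. Then $(x,\xi,0)\in\operatorname{cl}\Omega_+$. Suppose that an analytic curve enters $\Omega_+$ from this point with $\operatorname{ord}\rho=j$. Replacing $h$ by $h^2$ as in the proof of Theorem 3.3, we see that $\xi$ is polar to a nonempty tangent set of order $2j+1$. It remains to bound $j$.

(i) By (P4), $\Omega=\pi(\mathcal M)$ with $\mathcal M$ a compact analytic manifold and $\pi$ analytic. Let $f\ge0$ be the last component of $\pi$, and let $\mathcal M'$ be the union of the components of $\mathcal M$ on which $f\not\equiv0$. On the compact set $\mathcal M'$, the order of vanishing of $f$ is finite and upper semicontinuous. So it is at most some $j_0$.

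The compact set $\pi(\mathcal M')$ contains $\Omega_+$, so $(x,\xi,0)=\pi(a)$ for some $a\in\mathcal M'$. In a chart, choose a line through $a$ along which $f$ has order at most $j_0$. Its image under $\pi$ is a curve with $j\le j_0$. The substitution $h\mapsto h^r$ shows that a tangent set of order $m$ is also a tangent set of order $rm$. Thus the single order $(2j_0+1)!$ works.

(ii) The definition of $\Omega_+$ uses one block of $n$ quantified variables and polynomials of degree at most $\max\{d,3\}$. By (P6), $\Omega_+$ has degree at most $d^{Cn}$. Lemma 2.1, applied in $\mathbb R^{2n+1}$ with $\ell=\rho$, gives $j\le d^{Cn^2}$. $\square$

**Remark 3.1.** Subanalyticity cannot be dropped. Let $K$ be the complement in $\mathbb R^2$ of $\{(a,b)\mid a>0,\ 0<b<e^{-1/a}\}$. All its tangent sets at $0$ equal $\mathbb R^2$, but $(0,1)\in N_K(0)$.

Strings beginning with zero vectors are also needed. For $K=\{(a,b)\mid b\le|a|+|a|^{3/2}\}$, we have $(-1,1)\in N_K(0)$. Yet the contingent cone has polar $\{0\}$, and every tangent set with $m\ge2$ and $v_1\ne0$ is empty or the whole plane.

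## 4 Higher-Order Derivatives for Set-Valued Maps

In this section, $F:X\to2^Y$ has closed graph and $(x_0,y_0)\in\operatorname{Graph}(F)$.

**Definition 4.1** (Ref. 2). For a string $\sigma=((u_1,v_1),\dots,(u_{m-1},v_{m-1}))$ in $X\times Y$, the $m^{th}$-order contingent derivative $D^{(m)}F(x_0,y_0,\sigma)$ is the map from $X$ to $2^Y$ with graph $T^{(m)}_{\operatorname{Graph}(F)}((x_0,y_0),\sigma)$.

For subanalytic graphs, it equals the adjacent derivative by Proposition 3.1.

The map $F$ is *metrically regular* around $(x_0,y_0)$ if, for some $\kappa>0$,
$$\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))$$
for all $(x,y)$ near $(x_0,y_0)$. It is *strongly regular* if, in addition, no two distinct points of the graph near $(x_0,y_0)$ have the same second component. Equivalently, $F^{-1}$ has a single-valued Lipschitz localization. The Mordukhovich criterion (Ref. 9, Theorem 9.43) states that metric regularity is equivalent to
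$$(0,\eta)\in N_{\operatorname{Graph}(F)}(x_0,y_0)\ \Longrightarrow\ \eta=0.\tag{7}$$

**Theorem 4.1.** Let $\operatorname{Graph}(F)$ be subanalytic.

(i) $F$ is metrically regular around $(x_0,y_0)$ if and only if every nonempty derivative $D^{(m)}F(x_0,y_0,\sigma)$ has range $Y$. For a semialgebraic graph of degree at most $d$, it suffices to test $m\le d^{Cn^2}$, where $n=\dim X+\dim Y$.

(ii) $F$ is strongly regular around $(x_0,y_0)$ if and only if, for every nonempty derivative and every $v\in Y$, exactly one $u$ satisfies $v\in D^{(m)}F(x_0,y_0,\sigma)(u)$.

*Proof.* (i) Let $F$ be metrically regular and let $(u,v)$ lie in the graph of a derivative. Take points
$$(x_j,y_j)=(x_0,y_0)+\sigma(h_j)+h_j^m\big((u,v)+o(1)\big)$$
of $\operatorname{Graph}(F)$. For $v'\in Y$, regularity gives $x_j'$ with $y_j+h_j^m(v'-v)\in F(x_j')$ and $|x_j'-x_j|\le\kappa h_j^m|v'-v|$. A convergent subsequence of $(x_j'-x_j)/h_j^m$ shows that $v'$ lies in the range of the derivative.

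If $F$ is not metrically regular, (7) fails for some $\eta\ne0$. By Theorem 3.3, some nonempty derivative has its range in the half-space $\{v\mid\langle\eta,v\rangle\le0\}$. The bound on $m$ follows from Theorem 3.4.

(ii) Let $F$ be strongly regular. Existence of $u$ follows from (i). Suppose that $(u,v)$ and $(u',v)$ both lie in the graph of the derivative. By Proposition 3.1, they are realized along the same sequence $h_j$. The Lipschitz property of the inverse then gives $u=u'$.

Conversely, the stated condition gives metric regularity by (i). If strong regularity fails, (P3) gives analytic curves $(x(h),y(h))$ and $(x'(h),y(h))$ in the graph, starting at $(x_0,y_0)$, with $x(h)\ne x'(h)$. Let $m=\operatorname{ord}(x-x')$, and let $\sigma$ consist of their common coefficients of orders $1,\dots,m-1$. Their $m^{th}$ coefficients violate uniqueness. $\square$

The next theorem shows that the exponent $n^2$ is necessary in Theorems 3.4 and 4.1.

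**Theorem 4.2.** Let $d\ge2$, $n\ge6$ and $\Delta=d^{\lfloor(n-4)^2/4\rfloor}$. There are maps $F,F':\mathbb R^{n-1}\to2^{\mathbb R}$, with closed semialgebraic graphs containing the origin, such that:

(i) $\operatorname{Graph}(F)$ has degree at most $d$, and $(0,1)\in N_{\operatorname{Graph}(F)}(0,0)$;

(ii) $F'$ is metrically regular around the origin;

(iii) $F$ and $F'$ have the same derivatives at the origin of all orders $m<\Delta$.

Consequently, $F$ is not metrically regular around the origin, but all its nonempty derivatives there of order below $\Delta$ are surjective. In particular, $(0,1)$ is polar to none of their graphs.

*Proof.* Choose $k,l\ge2$ with $k+l=n-2$ and $(k-1)(l-1)=\lfloor(n-4)^2/4\rfloor$. Put $\delta=d^{l-1}$, so that $\Delta=\delta^{k-1}$. Write $x=(a,b,s)\in\mathbb R^k\times\mathbb R^l\times\mathbb R$. Let $I=[0,1]^k$ and $\beta(t)=(t,t^d,\dots,t^{d^{l-1}})$. Consider the closed sets
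$$\begin{aligned}
A_0&=\{(a,0,0)\mid a\in I\},\\
A_i&=\{(a,s\beta(a_i),s)\mid a\in I,\ a_{i+1}\ge a_i^\delta,\ s\ge0\},\quad 1\le i<k,\\
A_k&=\{(a,0,s)\mid a\in I,\ a_k=0,\ s\ge0\},\\
A_*&=\{(a,0,s)\mid a\in I,\ a_k\le a_1^\Delta,\ s\ge0\}.
\end{aligned}$$
Let $A=A_0\cup\dots\cup A_k$ and $A'=A\cup A_*$. Define $F(x)=(-\infty,s]$ on $A$ and $F(x)=\emptyset$ elsewhere. Define $F'$ in the same way with $A'$.

(i) For $1\le i<k$, the points of $A_i$ with $s=0$ lie in $A_0$. The others are described by $a\in I$, $s>0$ and
$$b_1=sa_i,\qquad s^{d-1}b_{j+1}=b_j^d\quad(1\le j<l),\qquad sa_{i+1}\ge b_l .$$
This proves the degree bound. The set
$$\Theta=\{a\in I\mid a_k>0,\ a_{i+1}<a_i^\delta\text{ for }1\le i<k\}$$
is relatively open in $I$, and $0\in\operatorname{cl}\Theta$. Every point of $A$ with $a\in\Theta$ lies in $A_0$. So, near a point $((a,0,0),0)$ with $a\in\Theta$, the graph of $F$ lies in $\{y\le0\}$. Thus $(0,1)$ is a proximal normal at these points and a limiting normal at the origin.

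(ii) A point of $A_0$ lies in $A_*$ if $a\in\Theta$, and in one of $A_1,\dots,A_k$ otherwise. Hence, from every point of $A'$, a half-line in $A'$ starts in a direction $u=(0,b,1)$ with $|u|\le\sqrt{l+1}$. From every point of $\operatorname{Graph}(F')$, the half-lines in the corresponding direction $(u,1)$ and in the direction $(0,-1)$ stay in the graph. Therefore every proximal normal $(\xi,\eta)$ satisfies $0\le\eta\le\sqrt{l+1}\,|\xi|$. This passes to limits and gives (7).

(iii) We have $\operatorname{Graph}(F)\subset\operatorname{Graph}(F')$. Replacing $a_k$ by $0$ on $A_*$ shows that each $p\in\operatorname{Graph}(F')$ is within $|p|^\Delta$ of $\operatorname{Graph}(F)$. The points that define a tangent set at the origin have size $O(h)$, and $h^\Delta=o(h^m)$ for $m<\Delta$.

The final assertions follow from (7) and from Theorem 4.1 applied to $F'$. $\square$

## 5 Optimality Conditions for Problem (1)

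Let $H(x)=F(x)-S$ for $x\in A$, and $H(x)=\emptyset$ otherwise. We call $K=\operatorname{Graph}(H)$ the *hypograph* and assume throughout that it is closed. This holds, for example, if $A$ is closed and $F$ is locally bounded with closed graph. The derivatives of $H$ are the $S$-directed derivatives of Ref. 1. Let $x_0\in A$ and $y_0\in F(x_0)$.

**Definition 5.1.** For $(x,y)\in K$ and a string $\sigma$ in $X\times Y$, the set of multipliers along $\sigma$ is
$$\Lambda(x,y,\sigma)=\{\lambda\ne0\mid(0,\lambda)\in N_K((x,y),\sigma)\}.$$

Since $K-(\{0\}\times S)\subset K$, all multipliers lie in $S^+$. Theorem 3.3 describes them without normal cones.

**Corollary 5.1.** Let $K$ be subanalytic and $\lambda\ne0$. Then $\lambda\in\Lambda(x,y,\sigma)$ if and only if $\sigma$ has a prolongation $\sigma'$, of some length $m'-1$, such that $D^{(m')}H(x,y,\sigma')$ is nonempty and
$$\langle\lambda,y'\rangle\le0\quad\text{for all }y'\in\operatorname{Rge}D^{(m')}H(x,y,\sigma').\tag{8}$$

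In place of a separation theorem we use the following lemma, a variant of the approximate mean value inequality of nonsmooth analysis (see Ref. 8).

**Lemma 5.1.** Let $T\subset\mathbb R^n$ be closed, let $p\in T$, and let $P$ be the orthogonal projection onto a subspace $V$. Suppose that $b\in V$, $\delta>0$ and $|Pz-b|\ge\delta$ for all $z\in T$. Then some limit $\nu\in V$ of proximal normals to $T$ satisfies $\langle\nu,p-b\rangle\le-\delta$.

*Proof.* For $0<\kappa<1$, put $\|z\|_\kappa^2=|Pz|^2+\kappa^2|z-Pz|^2$. For $\tau\in[0,1]$, let
$$c(\tau)=p+(1-\tau)(b-Pp),\qquad\varphi(\tau)=\min_{z\in T}\|c(\tau)-z\|_\kappa .$$
The function $\varphi$ is Lipschitz, $\varphi(0)\ge\delta$ and $\varphi(1)=0$. So it is differentiable at some $\tau\in(0,1)$ with $\varphi'(\tau)\le-\delta$. As $\varphi\ge0$, we have $\varphi(\tau)>0$.

Let $z$ attain the minimum at $\tau$, and put
$$r=c(\tau)-z,\qquad\nu_\kappa=\frac{Pr+\kappa^2(r-Pr)}{\|r\|_\kappa}.$$
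Then $|\nu_\kappa|\le1$ and $|\nu_\kappa-P\nu_\kappa|\le\kappa$. The function $\|c(\cdot)-z\|_\kappa$ majorizes $\varphi$ and equals it at $\tau$. Their derivatives therefore agree there, which gives
$$\langle\nu_\kappa,Pp-b\rangle\le-\delta .$$
For $z'\in T$, expanding $\|r-(z'-z)\|_\kappa^2\ge\|r\|_\kappa^2$ yields
$$2\|r\|_\kappa\langle\nu_\kappa,z'-z\rangle\le|z'-z|^2.$$
Thus $\nu_\kappa$ is a proximal normal to $T$. Any cluster point of $\nu_\kappa$ as $\kappa\to0$ has the required properties. $\square$

The necessary condition requires neither convexity nor subanalyticity. The vector $v_0$ is included for use in Section 6.

**Theorem 5.1.** Let $x_0$ be a local weak maximal solution of (1) at $y_0$. Let $v_0\in S$ satisfy $y_0+v_0\in H(x_0)$, and let $\sigma=((u_i,v_i))_{1\le i<m}$ be a string in $X\times S$. For every $y\in\operatorname{Rge}D^{(m)}H(x_0,y_0+v_0,\sigma)$, there is $\lambda\in\Lambda(x_0,y_0+v_0,\sigma)$ with
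$$\langle\lambda,v_i\rangle=0\quad(0\le i<m),\qquad\langle\lambda,y\rangle\le0.\tag{9}$$

*Proof.* Let $T$ be the graph of the derivative, let $R$ be its range, and put $L=\operatorname{span}\{v_0,\dots,v_{m-1}\}$. We first show that
$$R\cap(\operatorname{int}S+L)=\emptyset.\tag{10}$$
Suppose that $s+\sum c_iv_i\in R$ with $s\in\operatorname{int}S$. Then there are $h_j\to0^+$ and $x_j\to x_0$ such that $H(x_j)$ contains a point
$$y_0+\sum_{i=0}^{m-1}(h_j^i+c_ih_j^m)v_i+h_j^m(s+o(1)).$$
For large $j$, this point lies in $y_0+\operatorname{int}S$. Then $F(x_j)$ also meets $y_0+\operatorname{int}S$, a contradiction.

Choose $e$ with $e+B\subset\operatorname{int}S$, and let $P_0$ be the orthogonal projection of $Y$ onto $L^\perp$. By (10), $|P_0y'-\varepsilon P_0e|\ge\varepsilon$ for all $y'\in R$ and $\varepsilon>0$. Apply Lemma 5.1 with $V=\{0\}\times L^\perp$, $b=(0,\varepsilon P_0e)$ and a point $p=(u,y)\in T$. Together with Proposition 3.2, it gives $\lambda_\varepsilon\in L^\perp$ with
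$$(0,\lambda_\varepsilon)\in N_K((x_0,y_0+v_0),\sigma),\qquad\langle\lambda_\varepsilon,y-\varepsilon e\rangle<0 .$$
In particular, $\lambda_\varepsilon\ne0$. Any cluster point of $\lambda_\varepsilon/|\lambda_\varepsilon|$ as $\varepsilon\to0$ is a multiplier satisfying (9). $\square$

We say that *the $m^{th}$-order multiplier rule* holds at $(x_0,y_0)$ if the conclusion of Theorem 5.1 holds with $v_0=0$ for all strings of length $m-1$ in $X\times S$.

**Theorem 5.2.** Let $K$ be subanalytic. Then $x_0$ is a local weak maximal solution of (1) at $y_0$ if and only if the $m^{th}$-order multiplier rule holds for every $m$. If $K$ is semialgebraic of degree at most $d$ and $n=\dim X\ge1$, it suffices to test $m\le d^{Cn}$. This bound cannot be lowered below $d^n$.

*Proof.* Necessity is Theorem 5.1. Suppose that $x_0$ is not a local weak maximal solution. Fix $e\in\operatorname{int}S$ and put
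$$\Omega=\{(x,s)\mid s>0,\ y_0+se\in H(x)\}.$$
If $x\in A$ and $F(x)$ meets $y_0+\operatorname{int}S$, then $(x,s)\in\Omega$ for all small $s>0$. Hence $(x_0,0)\in\operatorname{cl}\Omega$. By (P3), $\Omega$ contains an analytic curve
$$x(h)=x_0+\sum_{i\ge1}h^iu_i,\qquad s(h)=ch^m+o(h^m),\quad c>0 .$$
For $\sigma=((u_i,0))_{i<m}$, we get $ce\in D^{(m)}H(x_0,y_0,\sigma)(u_m)$. Every nonzero $\lambda\in S^+$ has $\langle\lambda,e\rangle>0$, so the rule fails at order $m$. In the semialgebraic case, Lemma 2.1 allows $m\le d^{Cn}$.

For the last assertion, take $S=\mathbb R_+$, $F(x)=\{x_n^d\}$ and
$$A=\{x\in\mathbb R^n_+\mid x_{i+1}\le x_i^d,\ 1\le i<n\}.$$
The origin is not a local weak maximal solution. On the hypograph, $y\le x_1^{d^n}$. So, for $m<d^n$, a nonempty derivative along a string in $X\times S$ has all $v_i=0$ and has its range in $-\mathbb R_+$. By Proposition 3.2, the rule holds with $\lambda=1$. $\square$

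We next consider the growth condition behind strict efficiency of order $\alpha$ (Ref. 25): for some $c>0$,
$$\operatorname{dist}(y_0,H(x))\ge c|x-x_0|^\alpha\quad\text{for all }x\text{ near }x_0.\tag{11}$$
For rational $\alpha>1$, an *$\alpha$-string* is a string $((u_i,0))_{1\le i<m}$ whose first nonzero vector $u_q$ satisfies $m=\alpha q$.

**Theorem 5.3.** Let $K$ be subanalytic and let $\alpha>1$ be rational. Then (11) holds if and only if, for every $\alpha$-string $\sigma$ and every $y\in\operatorname{Rge}D^{(m)}H(x_0,y_0,\sigma)$, some $\lambda\in\Lambda(x_0,y_0,\sigma)$ satisfies $\langle\lambda,y\rangle<0$. Moreover, these conditions hold for some $\alpha$ if and only if $x_0$ is isolated in $H^{-1}(y_0)$.

*Proof.* Assume (11), and let $y'$ lie in the range of the derivative along an $\alpha$-string. There are points $x_j$ with
$$|x_j-x_0|=h_j^q(|u_q|+o(1)),\qquad y_0+h_j^m(y'+o(1))\in H(x_j).$$
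Hence $|y'|\ge c|u_q|^\alpha$. Lemma 5.1, with $V=\{0\}\times Y$ and $b=0$, and Proposition 3.2 now give the required multiplier.

If (11) fails for every $c$, then $(x_0,0,0)$ lies in the closure of the subanalytic set
$$\{(x,w,\varepsilon)\mid x\ne x_0,\ y_0+w\in H(x),\ |w|\le\varepsilon|x-x_0|^\alpha\}.$$
Take a curve as in (P3), with $x(h)=x_0+\sum h^iu_i$, and let $q=\operatorname{ord}(x-x_0)$. After replacing $h$ by a power of $h$, we may assume that $m=\alpha q$ is an integer. Since $w(h)=o(h^m)$, the derivative along the $\alpha$-string $((u_i,0))_{i<m}$ has $0$ in its range. The strict inequality fails for $y=0$.

Finally, (11) implies that $x_0$ is isolated in $H^{-1}(y_0)$. For the converse, apply (P5) to $|x-x_0|$ and $|y-y_0|$ on the intersection of $K$ with a small closed ball about $(x_0,y_0)$. For $x$ near $x_0$, points of $K$ outside the ball have $|y-y_0|$ bounded away from zero, so (11) follows. $\square$

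The following example shows that, without convexity, one multiplier need not serve the whole of the original derivative.

**Example 5.1.** Let $A=\mathbb R$ and $S=\mathbb R^2_+$. Let $F(x)=\{(2x,-x)\}$ for $x\ge0$ and $F(x)=\{(x,-2x)\}$ for $x\le0$. The origin is a weak maximal solution. The first-order derivative of $H$ there is $H$ itself, and its range contains $(2,-1)$ and $(-1,2)$. No nonzero $\lambda\in S^+$ is nonpositive on both vectors.

Along $(u_1,v_1)=(1,(2,-1))$, the second-order derivative is $u\mapsto(2u,-u)-S$, and (8) holds with $\lambda=(1,2)$. Along $(-1,(-1,2))$, it holds with $\lambda=(2,1)$. Every element of the range of $H$ satisfies (9) with one of these two multipliers.

**Remark 5.1.** Suppose that $K$ is subanalytic and asymptotically convex at the base point. By Theorem 3.2, the set $R$ in (10) is convex. Separating it from $\operatorname{int}S+L$ gives one $\lambda$ that satisfies (9) for all $y\in R$, and no prolongation is needed. This covers nonconcave analytic single-valued objectives on closed convex subanalytic sets, with subanalytic ordering cones.

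## 6 Optimality Conditions for Problem (2)

Now let
$$H(x)=(F(x)-S)\times(G(x)-D)\quad\text{for }x\in E,$$
and $H(x)=\emptyset$ otherwise. Assume that $K=\operatorname{Graph}(H)$ is closed. Let $x_0$ be feasible and $y_0\in F(x_0)$, so that $(y_0,0)\in H(x_0)$.

We apply Section 5 to the *auxiliary problem* of maximizing $H$ over $E$ with respect to $S\times D$. Its multipliers are nonzero pairs $(\lambda,\mu)\in S^+\times D^+$.

**Theorem 6.1.** Let $x_0$ be a local weak maximal solution of (2) at $y_0$. Let $z_0\in(G(x_0)-D)\cap D$, and let $\sigma=((u_i,v_i,w_i))_{1\le i<m}$ be a string in $X\times S\times D$. For every $(y,z)\in\operatorname{Rge}D^{(m)}H(x_0,(y_0,z_0),\sigma)$, there is $(\lambda,\mu)\in\Lambda(x_0,(y_0,z_0),\sigma)$ with
$$\langle\mu,z_0\rangle=0,\qquad\langle\lambda,v_i\rangle=\langle\mu,w_i\rangle=0\quad(1\le i<m),\qquad\langle\lambda,y\rangle+\langle\mu,z\rangle\le0 .$$
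If $K$ is subanalytic, then $\sigma$ also has a prolongation $\sigma'$ with nonempty derivative such that
$$\langle\lambda,y'\rangle+\langle\mu,z'\rangle\le0\quad\text{for all }(y',z')\in\operatorname{Rge}D^{(m')}H(x_0,(y_0,z_0),\sigma').\tag{12}$$

*Proof.* If $H(x)$ meets $(y_0,0)+\operatorname{int}(S\times D)$, then $x$ is feasible and $F(x)$ meets $y_0+\operatorname{int}S$. So $x_0$ is a local weak maximal solution of the auxiliary problem at $(y_0,0)$. Apply Theorem 5.1 with $(0,z_0)$ in place of $v_0$. Both terms of $\langle\lambda,v_i\rangle+\langle\mu,w_i\rangle=0$ are nonnegative, so both vanish. Inequality (12) follows from Corollary 5.1. $\square$

Inequality (12) is the Fritz John inequality of Theorem 6.1 in Ref. 1, which is proved there for concave data in normed spaces and along the original string. The next theorem needs no constraint qualification.

**Theorem 6.2.** Let $K$ be subanalytic and let $\alpha>1$ be rational. The following statements are equivalent.

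(i) There is $c>0$ such that
$$\operatorname{dist}(y-y_0,S)+\operatorname{dist}(z,D)\ge c|x-x_0|^\alpha$$
for all $x\in E$ near $x_0$, all $y\in F(x)$ and all $z\in G(x)$.

(ii) For every $\alpha$-string $\sigma$ and every $(y,z)\in\operatorname{Rge}D^{(m)}H(x_0,(y_0,0),\sigma)$, there is $(\lambda,\mu)\in\Lambda(x_0,(y_0,0),\sigma)$ with $\langle\lambda,y\rangle+\langle\mu,z\rangle<0$.

They hold for some $\alpha$ if and only if $F(x)\cap(y_0+S)=\emptyset$ for all feasible $x\ne x_0$ near $x_0$.

*Proof.* The square of $\operatorname{dist}((y_0,0),H(x))$ is the infimum of $\operatorname{dist}(y-y_0,S)^2+\operatorname{dist}(z,D)^2$ over $y\in F(x)$ and $z\in G(x)$. Also, $(y_0,0)\in H(x)$ exactly when $x$ is feasible and $F(x)$ meets $y_0+S$. Now apply Theorem 5.3 to the auxiliary problem. $\square$

For solutions that are not isolated, the converse of Theorem 6.1 holds under a density assumption.

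**Theorem 6.3.** Let $K$ be subanalytic. Suppose that every point $(x,y,0)\in K$ with $x$ near $x_0$ is a limit of points $(x',y',z')\in K$ with $z'\in\operatorname{int}D$. Then $x_0$ is a local weak maximal solution of (2) at $y_0$ if and only if the conclusion of Theorem 6.1 holds with $z_0=0$ for all $m$ and all strings in $X\times S\times D$. If $K$ is semialgebraic of degree at most $d$ and $n=\dim X\ge1$, it suffices to test $m\le d^{Cn}$.

*Proof.* Necessity is Theorem 6.1. Conversely, Theorem 5.2 shows that $x_0$ is a local weak maximal solution of the auxiliary problem at $(y_0,0)$. Suppose that a feasible $x$ near $x_0$ has a value $y\in F(x)\cap(y_0+\operatorname{int}S)$. Then $(x,y,0)\in K$. By assumption, there is an arbitrarily close point $(x',y',z')\in K$ with $y'\in y_0+\operatorname{int}S$ and $z'\in\operatorname{int}D$. This is a contradiction. $\square$

**Remark 6.1.** The density assumption holds if $K$ is convex and Slater's condition is satisfied. It also holds if $F$ is single-valued and continuous and the strictly feasible points are dense in the feasible set. It cannot simply be omitted: for $G\equiv\{0\}$ and $D=\mathbb R_+$, the pair $(\lambda,\mu)=(0,1)$ satisfies the rule for every objective. Without this assumption, local weak maximality in (2) is still characterized by Theorem 5.2, with $A$ equal to the feasible set. The hypograph of that problem is the slice $z=0$ of $K$, which is closed and subanalytic whenever $K$ is.
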